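# A LOWER BOUND FOR BRACKETING SEARCHES WITH LIMITED MEMORY ON A PARTIALLY CHANCE-CONSTRAINED E-MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many subsidiary problems P(μ) are needed to solve exactly an E-model with one normal chance constraint. We study deterministic searches which see the instance only through the parametric optimal solution of P(μ), stay within the current bracket for the optimal value, and keep $k$ real numbers, updated by arbitrary semialgebraic rules. Every such search needs at least $2^{\lfloor n/(160\sqrt k)\rfloor}$ subproblems on some instance with $n$ variables, $n$ linear constraints and independent standard normal coefficients. On this class of instances, $O(n^3)$ subproblems suffice when $k=(n+1)^2+1$. Thus the memory required for a polynomial count is $n^2$, up to a factor $O(\log^2 n)$. The hard instances have very long coefficients, and the bounds concern dimension rather than bit length.

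## 1. Introduction

Ishii, Shiode, Nishida and Iguchi [12] solved an E-model with one chance constraint, in the sense of Charnes and Cooper [5], by exchanging the objective and the constraint. The optimal value is then a root of the value function of a subsidiary problem P(μ). Each solution of P(μ) determines that function on a whole interval. Their algorithm is finite because there are finitely many intervals. One may hope that a better rule for choosing μ would examine only polynomially many.

We show that no bracketing rule with a bounded number of real registers does so, even if it has unlimited computing time between subproblems. In fact $\Omega(n^2/\log^2n)$ registers are necessary, nearly enough to store the whole instance. On our instances, a rule with too few registers cannot save one subproblem over walking through the intervals in order.

The exchange used in [12] is now called a level-set method. Aravkin et al. [2] give iteration bounds that depend on the accuracy. Bounds depending only on dimension are known for Newton's method on special combinatorial problems [6, 19]. Parametric programs can have exponentially many intervals [10, 17], but this alone does not hinder a search that jumps. Dadush, Végh and Zambelli [7] exclude bounds in terms of dimension for separation oracles, when the number of constraints is unrestricted. Memory lower bounds for convex optimization and feasibility [15, 22] count bits and use high-dimensional queries. Here the query is one number, the registers are exact, and the problem has only $n$ constraints. We know of no earlier superpolynomial bound for all such rules.

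The proof borrows four ideas: folding a polygon by reflections [3, 13], instances with an infinitesimal parameter [1], Nisan's generator [18] (see [9] for an algebraic relative), and Raz's method of following the intersection of the known subspace with a fixed one [20] (see [21] for real regression). We carry out the last two with transcendence degree and build the generator into the constraints.

Section 2 defines the searches. Section 3 constructs the instances, and Section 4 shows what limited memory cannot learn. Section 5 proves the lower bound and Section 6 the upper bound. Section 7 treats the algorithm of [12] as an example, and Section 8 concludes.

## 2. Problem Formulation

For a fixed level $\alpha>\frac12$ with normal quantile $K_\alpha$, the deterministic problem and its subsidiary problem in [12] are as follows. We write $c$ for $E(c)$.

$$\text{P}':\quad \text{Maximize } c^Tx\quad\text{subject to}\quad E(a)^Tx+K_\alpha(\sigma_0^2+x^TWx)^{1/2}\le E(b),\ \ A_1x\le B_1,\ \ x\ge0.$$

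$$\text{P}(\mu):\quad \text{Minimize } E(a)^Tx+K_\alpha(\sigma_0^2+x^TWx)^{1/2}\quad\text{subject to}\quad c^Tx\ge\mu,\ \ A_1x\le B_1,\ \ x\ge0.$$

Let $x(\mu)$ and $z(\mu)$ be the solution and value of P(μ), and let $\tilde\mu=\max\{c^Tx\mid A_1x\le B_1,\ x\ge0\}$. The optimal value of P′ is $\mu^*=\max\{\mu\le\tilde\mu\mid z(\mu)\le E(b)\}$.

An instance is *standard* if $E(a)=0$, $W=I$, $\sigma_0=1$, $A_1$ is $n\times n$, P′ is feasible and $\tilde\mu$ is finite. Then $x(\mu)$ is the point of least norm in a polyhedron, and it is continuous and piecewise affine on $(-\infty,\tilde\mu]$. A *piece* is a maximal interval on which it is affine.

A *call* at $\mu\le\tilde\mu$ returns the piece containing μ, the affine formula for $x(\cdot)$ on it, and the list of constraints tight throughout it. At a common endpoint of two pieces, the left one is returned if $\mu^*\le\mu$, and the right one otherwise.

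A *search with $k$ registers* is a sequence of semialgebraic maps $\Phi_1,\Phi_2,\dots$, which may depend on $n$ and α. Its first call is at $\tilde\mu$, and its registers start at $r_0=0\in\mathbb R^k$. After the $i$-th call they become

$$r_i=\Phi_i(r_{i-1},\ \text{answer to the call},\ E(b)).$$

The next call is at the first coordinate of $r_i$. The search ends when a returned piece contains $\mu^*$.

The search is *bracketing* if it never calls to the left of a returned piece lying left of $\mu^*$, nor to the right of a returned piece lying right of $\mu^*$. Let $Q(n,k)$ be the least worst-case number of calls of a bracketing search with $k$ registers on standard instances.

**Remark 1.** A map $\Phi_i$ may perform any number of arithmetic operations, comparisons and polynomial root extractions, provided the number is bounded independently of the data. Any such bounded number of bits can be packed into one register. Bisection, regula falsi, Newton's method from $\tilde\mu$, and their safeguarded combinations are bracketing searches with $O(1)$ registers.

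**Remark 2.** The *walk* always calls at the left end of the last piece. It uses one register. The Kuhn–Tucker system has $2^{O(n)}$ complementary bases, so there are $2^{O(n)}$ pieces and $Q(n,1)\le2^{O(n)}$.

## 3. The Instances $\mathrm P_t$ and Their Pieces

The pieces will have endpoints $\theta\pm t^j(1+u_j^\pm)$, where $t$ is small and θ is hidden. A small instance cannot contain exponentially many independent numbers $u_j^\pm$, so we generate them by trees.

Fix integers $d\ge1$ and $L\ge0$. Put $D=4d$ and $N=2^{L+1}$, and let $0<t\le\frac18$. For $y\in\mathbb R^D$ write $\hat y=(1,y)$.

A *tree* is a complete binary tree with root at height $L$ and leaves at height 0. Its parameters are:

- a root seed in $\mathbb R^D$;
- $2D\times(D+1)$ matrices $M_1,\dots,M_L$, where $M_\ell$ has upper and lower halves $M_{\ell,0}$ and $M_{\ell,1}$;
- a row $M_0$ of length $D+1$.

All entries lie in $(0,\frac1{8(D+1)})$. If a node $v$ of height $\ell\ge1$ has seed $y_v$, its child $\beta\in\{0,1\}$ has seed $M_{\ell,\beta}\hat y_v$. A leaf $v$ has *output* $M_0\hat y_v$. All seed entries and outputs lie in $(0,\frac18)$.

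We fold a number $i\in[0,N]$ as follows. Put $i_{L+1}=i$. For $\ell=L,\dots,0$, put $(\beta_\ell,i_\ell)=(0,i_{\ell+1})$ if $i_{\ell+1}\le2^\ell$, and $(\beta_\ell,i_\ell)=(1,2^{\ell+1}-i_{\ell+1})$ otherwise. For odd $i$, the bits $\beta_L,\dots,\beta_1$ lead from the root to a leaf, called *leaf $i$*. The order $1,3,\dots,N-1$ lists each leaf once, and lists the leaves below any node consecutively.

To a tree we attach a *block* with inputs $\lambda,\lambda'\ge0$. Its variables are $\xi_\ell^0,\xi_\ell^1\ge0$ for $0\le\ell\le L$, and nonnegative vectors $Y_\ell^0,Y_\ell^1\in\mathbb R^{D+1}$ for $1\le\ell\le L$. Put $\rho(i)=(t^{-i},t^i)$. With $h=2^\ell$, define the linear forms

$$(p_0,q_0)=\lambda\rho(1)+\lambda'\rho(0),\qquad (p_{\ell+1},q_{\ell+1})=(p_\ell,q_\ell)+\xi_\ell^1(t^{-h},-t^h),\tag{3.1}$$

$$Y_L=\lambda\hat y_{\rm root},\qquad Y_{\ell-1}=(\lambda,\ M_{\ell,0}Y_\ell^0+M_{\ell,1}Y_\ell^1).\tag{3.2}$$

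The constraints of the block are

$$\xi_\ell^0+\xi_\ell^1=t^{-h}q_\ell-t^hp_\ell,\qquad Y_\ell^0+Y_\ell^1=Y_\ell,\qquad Y_\ell^\beta\le\xi_\ell^\beta\mathbf 1 .\tag{3.3}$$

Its outputs are the linear forms $p=p_{L+1}$, $q=q_{L+1}$ and $w=M_0Y_0$. They are not additional variables.

**Proposition 1.** Let $i$ (odd) and $i'$ (even) be adjacent integers in $[0,N]$, and let $u$ be the output of leaf $i$. Let $\beta_\ell$ be the bits of their midpoint, and put $\Delta=\sum_{\ell=0}^L\xi_\ell^{1-\beta_\ell}$.

(i) For given inputs, exactly one solution has $\Delta=0$. It satisfies $(p,q)=\lambda\rho(i)+\lambda'\rho(i')$ and $w=\lambda u$. It has the form $\lambda s_i+\lambda's_{i'}$, where each vector depends only on its own index. The entries of $s_{i'}$ lie in $\mathbb Q(t)$. Those of $s_i$ lie in the field generated by $t$ and the seeds on the path to leaf $i$.

(ii) Every solution satisfies $w\le\lambda u+\Delta/8$.

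(iii) Let ψ be a linear form on $\mathbb R^2$ with $\psi(\rho(i)),\psi(\rho(i'))\in[1,2]$. Then its coefficients are positive, and every solution satisfies

$$\psi(p,q)\ge\lambda\psi(\rho(i))+\lambda'\psi(\rho(i'))+\Delta/2.$$

The proof is a calculation, given in the Appendix.

One block serves only the odd indices, so we couple two. Take variables $\lambda,\lambda'\ge0$ and two trees. The first block has inputs $(\lambda,\lambda')$ and outputs $p,q,w$. The second has inputs $(\lambda',\lambda)$ and outputs $p',q',w'$.

For $1\le j\le N$, the *leaf of $j$* is leaf $j$ of the first tree if $j$ is odd, and leaf $j-1$ of the second tree if $j$ is even. Let $u_j$ be its output, and put

$$\delta_j=t^j(1+u_j),\qquad \delta=\lambda+\lambda'+w+w'.$$

Let $C$ be the cone defined by the two blocks and

$$(p',q')=(tp,\ q/t),\qquad \delta_Np\le\delta\le\delta_1p .\tag{3.4}$$

Apply Proposition 1(i) with weight $t^j$ on index $j$ in the first block and on index $j-1$ in the second. This gives a point $x_j\in C$ with $(p,\delta,q)=(1,\delta_j,t^{2j})$.

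**Proposition 2.** On $C$ we have $p\ge0$, and $p=0$ only at the origin. If $x\in C$ and $p=1$, then $(\delta,q)$ lies on or above the polygonal line through the points $(\delta_j,t^{2j})$. It lies on that line only if $x$ lies on the polygonal path $x_1,\dots,x_N$.

**Proof:** Since $\delta_N<\delta_1$, (3.4) gives $p\ge0$. If $p=0$, then $\delta=0$, so $\lambda=\lambda'=0$. Then (3.1)–(3.3) force every variable to vanish.

Let $p=1$, and choose $j$ with $\delta_{j+1}\le\delta\le\delta_j$. Define ψ by $\psi(\rho(j))=1+u_j$ and $\psi(\rho(j+1))=1+u_{j+1}$. Apply Proposition 1 to the first block with $\{j,j+1\}$ and ψ. Apply it to the second with $\{j-1,j\}$ and the form $\psi(p'/t,tq')$. Averaging the two inequalities (iii) and using (ii), we obtain

$$\psi(1,q)-\delta\ge(\Delta+\Delta')/8,$$

where $\Delta'$ belongs to the second block. The equation $\psi(1,q)=\delta$ describes the line through the $j$-th and $(j+1)$-st points, and $q$ has a positive coefficient in it. Equality forces $\Delta=\Delta'=0$. By (i), $x$ is then a convex combination of $x_j$ and $x_{j+1}$. □

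Now take two such cones $C^-$ and $C^+$, built from four trees, and a number $\theta\in(2,3)$. Define

$$c^Tx=\theta(p^-+p^+)-\delta^-+\delta^+,\qquad g=c^Tx+q^-+t^{-2N-2}q^+ .$$

With $\Lambda=t^{-\nu}$, the instance $\mathrm P_t$ has variables $x=(x^-,x^+,x_0)$ and data

$$x^\pm\in C^\pm,\qquad p^-+p^+=1,\qquad x_0=\Lambda g,\qquad E(b)=\Lambda/t .$$

As always, $E(a)=0$, $W=I$ and $\sigma_0=1$. Counting each equation twice, the numbers of variables and rows are at most $16(L+1)(D+2)$. We pad both to any larger $n$ with unused variables and rows $0\le1$.

Regard $x_j^\pm$ as a point of $\mathrm P_t$, with zero in the other cone. Its objective value is

$$\mu_j^\pm=\theta\pm t^j(1+u_j^\pm).$$

**Theorem 1.** Fix θ and the trees. There is an integer ν such that the following holds for all small $t$. The instance $\mathrm P_t$ is standard, and the endpoints of its pieces are

$$\mu_1^-<\dots<\mu_N^-<\mu_N^+<\dots<\mu_1^+=\tilde\mu .$$

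Moreover $x(\mu_j^\pm)=x_j^\pm$ and $\mu_N^-<\mu^*<\mu_N^+$.

**Proof:** Let φ interpolate linearly the values $g(x_j^\pm)$ at the points $\mu_j^\pm$. From left to right its slopes are

$$1-\Theta(t^j)\ \ (j=1,\dots,N-1),\qquad 1+\Theta(t^{-N-2}),\qquad 1+\Theta(t^{j-2N-2})\ \ (j=N-1,\dots,1).$$

For small $t$ they are positive and strictly increasing, and $\varphi>1$.

Write $\bar x=(x^-,x^+)$, and let $\gamma(\mu)$ interpolate the points $\bar x_j^\pm$ in the same way. Extend φ and γ as constants to the left of $\mu_1^-$.

A point $\bar x$ satisfying the linear constraints is a convex combination of a point of $C^-$ and a point of $C^+$, each with $p=1$. Proposition 2 and convexity give $c^Tx\in[\mu_1^-,\mu_1^+]$ and $g\ge\varphi(c^Tx)$. Equality holds only on the path γ. Indeed, if both weights are positive, equality requires φ to be affine between the two points, so they are $\bar x_N^-$ and $\bar x_N^+$.

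Hence $\gamma(\mu)$ is the only solution of the linear constraints together with $c^Tx\ge\mu$ and $g\le\varphi(\mu)$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by the constraint violation, times a constant depending only on the matrix. So there is η, independent of μ, with

$$\|\bar x-\gamma(\mu)\|\le\eta\,(g-\varphi(\mu))$$

for every point feasible for P(μ). The least such η and $\max\|\gamma\|$ are semialgebraic functions of $t$. We can therefore choose $\nu\ge1$ so that both are at most $t\Lambda$ for small $t$. Since $g+\varphi\ge2$,

$$\|\bar x\|^2+\Lambda^2g^2-\|\gamma\|^2-\Lambda^2\varphi^2\ \ge\ 2(\Lambda^2-\eta\|\gamma\|)(g-\varphi).$$

Thus $x(\mu)=(\gamma(\mu),\Lambda\varphi(\mu))$. The slopes of φ are distinct, so the pieces are as stated.

Finally, $z(\mu)=(1+o(1))K_\alpha\Lambda\varphi(\mu)$. Hence $z(\mu_N^-)=O(\Lambda)$ and $z(\mu_N^+)=\Theta(\Lambda/t^2)$, and $E(b)=\Lambda/t$ lies between them. □

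## 4. Algebraic Independence under Limited Memory

We work in the field of germs at $t=0^+$ of semialgebraic functions of $t$. We use these standard facts [4]. A nonzero germ is asymptotic to a constant times a rational power of $t$. A semialgebraic map defined over a field $F_0\subset\mathbb R$ sends a tuple $f$ of germs to germs algebraic over $F_0(f)$.

All subfields below are countable, and td denotes transcendence degree. For a subfield $H$, let $\bar H\subset\mathbb R$ be the field of limits of its bounded elements. A tuple of bounded germs is *free over $H$* if its limits are algebraically independent over $\bar H$.

**Property 1.** If $f$ is free over $H$, then $f$ is algebraically independent over $H$, and $\overline{H(f)}=\bar H(\lim f)$.

**Proof:** Divide a nonzero polynomial over $H$ by its coefficient of largest absolute value. Its value at $f$ then has a nonzero limit in $\bar H[\lim f]$. This proves independence. Apply the same normalization to the numerator and denominator of a bounded element of $H(f)$ to obtain the second assertion. □

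The following consequences are immediate and will be used without mention.

**Property 2.** For $H\subset H'$ we have $\mathrm{td}(\bar H'/\bar H)\le\mathrm{td}(H'/H)$. Freeness persists over subfields and over algebraic extensions. A pair $(f,f')$ is free over $H$ if and only if $f$ is free over $H$ and $f'$ is free over $H(f)$.

The next proposition says that a small memory cannot predict any algebraic relation satisfied by $M\hat y$, however many examples it has seen. The field $H$ represents the memory, and $G$ is side information that is not charged to it.

**Proposition 3.** Let $M$ be a real matrix with $D+1$ columns, free over $K$. Start from $(G,H)=(K,K)$ and apply finitely many moves of the following kinds.

(a) Adjoin to both $G$ and $H$ a real vector that is free over $H(M)$.

(b) Provided $\mathrm{td}(H/G)<2d^2$, adjoin to $H$ a vector $y\in\mathbb R^D$ free over $H(M)$, together with $M\hat y$.

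(c) Pass to $(G',H')$, where $K\subset G'\subset G$, $G'\subset H'$, and every element of $H'$ is algebraic over $H$.

Then at every move (b), $M\hat y$ is free over $H(y)$.

**Proof:** As long as the conclusion holds, Properties 1 and 2 show that $(\bar G,\bar H)$ undergoes the same moves. We may therefore assume that all fields lie in $\mathbb R$, so that free means algebraically independent.

We use differentials of $\mathbb C$ over $K$ [8, Chapter 16]. Let $\mathrm dH$ be the complex span of the differentials of elements of $H$. Numbers are algebraically independent over $H$ exactly when their differentials are linearly independent modulo $\mathrm dH$. Put

$$U(H)=\Big\{Z\ \Big|\ \sum Z_{ij}\,\mathrm dM_{ij}\in\mathrm dH\Big\}.$$

This space of complex matrices is spanned by the gradients at $M$ of the polynomials over $H$ that vanish at $M$. Let $V(H)\subset\mathbb C^{D+1}$ be the span of their rows. It has a basis with entries in $H(M)$.

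For a list $T$ of vectors in $\mathbb C^{D+1}$, with span $\langle T\rangle$, put

$$I(T)=\mathrm{td}(T/G(M))-\mathrm{td}(T/H(M)).$$

Then $0\le I(T)\le\mathrm{td}(H/G)$. We maintain the invariant

$$\dim V(H)\le d,\qquad I(T)\ge2d\,\dim\big(V(H)\cap\langle T\rangle\big)\ \text{ for every list $T$ of at most $d$ vectors.}\tag{4.1}$$

It holds initially because $V(K)=0$. Primes will refer to the situation after a move.

*Move (a).* Let $f$ be the adjoined vector. Its differentials are independent modulo $\mathrm dH$ and the $\mathrm dM_{ij}$, so $V$ is unchanged. Also

$$I'(T)-I(T)=\mathrm{td}(f/G(M,T))-\mathrm{td}(f/H(M,T))\ge0 .$$

*Move (b).* Taking a basis of $V(H)$ as $T$ in (4.1) gives $\dim V(H)<d$. Consider a relation

$$\sum Z_{ij}\,\mathrm dM_{ij}\equiv \pi^T\mathrm dy+\chi^T\mathrm d(M\hat y)\pmod{\mathrm dH}.$$

Expand $\mathrm d(M\hat y)=(\mathrm dM)\hat y+M\,\mathrm d\hat y$. The terms in $\mathrm dy$ must cancel, so $Z-\chi\hat y^T\in U(H)$. Hence $V(H')\subset V(H)+\mathbb C\hat y$, and $\dim V(H')\le d$.

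If $M\hat y$ were dependent over $H(y)$, we would have such a relation with $Z=0$ and $\chi\ne0$. Then $\hat y\in V(H)$. This is impossible, since $V(H)$ is a proper subspace defined over $H(M)$. This proves the conclusion for the present move.

Since $H'(M)=H(M,y)$,

$$I'(T)-I(T)=D-\mathrm{td}(y/H(M,T))\ge0 .$$

The dimension of the intersection in (4.1) grows by at most one. If it grows, then $\hat y\in V(H)+\langle T\rangle$. This space has dimension at most $2d$ and is defined over $H(M,T)$. In that case $I'(T)-I(T)\ge D-2d=2d$, as required.

*Move (c).* We have $V(H')\subset V(H)$. Given $T$, choose $T^*$ with the same polynomial relations over $H'(M)$ and with

$$\mathrm{td}(T^*/HH'(M))=\mathrm{td}(T^*/H'(M)).$$

To do so, send a transcendence basis of $H'(M,T)$ over $H'(M)$ to numbers independent over the countable field $HH'(M)$, and extend the embedding. Replacing $T$ by $T^*$ changes neither $I'(T)$ nor $\dim(V(H')\cap\langle T\rangle)$.

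Since $H'$ is algebraic over $H$, we have $\mathrm{td}(T^*/H'(M))=\mathrm{td}(T^*/H(M))$. Together with $G'\subset G$, this gives

$$I'(T^*)\ge I(T^*)\ge2d\dim\big(V(H')\cap\langle T^*\rangle\big).\qquad\square$$

Now list the leaves of a tree in the order of Section 3. Let $\Pi_s$ be the seeds on the path to the $s$-th leaf, including its own, and let $o_s$ be its output. Put $\Pi_0=\emptyset$.

**Proposition 4.** Let the parameters of the tree be free over $K$. Let $\tau_1,\tau_2,\dots$ be tuples of fewer than $2d^2$ germs. Suppose that $\tau_1$ is algebraic over $K$, and that $\tau_{s+1}$ is algebraic over $K(\tau_s,\Pi_s,o_s)$. Then for each $s$,

$$(\Pi_s\setminus\Pi_{s-1},\ o_s)\quad\text{is free over}\quad K(\tau_s,\ \Pi_s\cap\Pi_{s-1}).$$

**Proof:** Give each leaf a single child, of height $-1$, whose seed is the output. For a node $v$, let $\tau_v=\tau_s$ for the least $s$ whose extended path contains $v$. Let $A_v$ be the seeds of the proper ancestors of $v$. Put $K_\ell=K(M_0,\dots,M_\ell)$ and $K_{-1}=K$. We claim that

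$$y_v\ \text{ is free over }\ K_\ell(\tau_v,A_v)\quad\text{for every node $v$ of height }\ell .\tag{4.2}$$

Applying (4.2) to the new nodes of the $s$-th path, from the top down, proves the proposition.

The claim holds for the root. Suppose it holds at all heights at least $\ell$, where $\ell\ge0$. Apply Proposition 3 to $M_\ell$ over $K_{\ell-1}$. We visit the nodes of height $\ell$ in order, arriving at $v$ with

$$G=K_{\ell-1}(A_v),\qquad H=G(\tau_v).$$

By (4.2), move (b) with $y=y_v$ is allowed. After it, $H$ contains every seed below $v$. So if $v'$ is the next node of height $\ell$, then $\tau_{v'}$ is algebraic over $H$. Move (c) leads to

$$G'=K_{\ell-1}(A_v\cap A_{v'}),\qquad H'=G'(\tau_{v'}).$$

Moves (a) now adjoin the seeds of the remaining ancestors of $v'$. They are allowed by (4.2) at heights above $\ell$. The first node is reached in the same way.

Hence $M_\ell\hat y_v$ is free over $K_{\ell-1}(\tau_v,A_v,y_v)$. This gives (4.2) for the child visited first. The seed of the other child, if there is one, remains free when the first child's seed is adjoined. Its tuple τ is algebraic over that enlarged field, so (4.2) holds for it too. □

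## 5. Main Lower Bound

Fix a bracketing search with $k$ registers. Put $d=\lfloor\sqrt k\rfloor+1$, so that $k+1<2d^2$. Let $F_0\subset\mathbb R$ be a countable field containing $K_\alpha$, over which all the $\Phi_i$ are defined. Put $F=F_0(t)$, so that $\bar F=F_0$. Choose θ and the parameters of the four trees algebraically independent over $F_0$.

The *record* of $x_j^\pm$ consists of $\mu_j^\pm$ and the seeds on the path to its leaf. By Proposition 1(i) and the definition of $g$, the coordinates of $x_j^\pm$ lie in the field generated over $F$ by its record.

Consider a process holding $k$ germs $r$, initially zero, with two kinds of steps.

- *Open* the next record on one side, in the order $j=1,2,\dots$. Opening record $j$ closes record $j-2$ of that side. Thus each tree has at most one open record.
- *Compute* new values of $r$, algebraic over $F(r,\text{open records})$.

Let $J$ be the largest index opened so far, with $J=0$ initially.

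**Proposition 5.** At no time is a germ algebraic over $F(r,\text{open records})$ equal to $\theta+o(t^J)$.

**Proof:** Let κ be the number $\mu_J^\pm$ in the first opened record of index $J$, and let $\kappa=0$ initially. Put

$$H=F(r,\kappa,\text{open records}),\qquad \zeta=(\kappa-\theta)/t^J .$$

We show that ζ is always free over $H$. This suffices: if $f=\theta+o(t^J)$ were algebraic over $H$, then $(\kappa-f)/t^J$ would be algebraic over $H$ and have the same limit as ζ.

The assertion holds initially and survives computing steps. Suppose record $j$ is opened, so $j\le J+1$. Let $y$ be the seeds on its path that are not on the previous path of its tree, and let $u$ be its output. Let $H_0\subset H$ be generated over $F$ by $r$, κ, the shared seeds, and the open records of the other three trees.

Apply Proposition 4 to this tree. Take $K$ to be generated over $F$ by θ and the parameters of the other three trees. Take $\tau_s$ to be $(r,\kappa)$ just before the $s$-th leaf is opened. The hypotheses hold because all records of the other trees lie in $K$. It follows that $(y,u)$ is free over $H_0(\zeta)$. Hence $(\zeta,y,u)$ is free over $H_0$.

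Put $e=\min(j,J)$ and

$$\omega=(\mu_j^\pm-\kappa)/t^e=\pm t^{j-e}(1+u)-t^{J-e}\zeta .$$

The new field $H$ is contained in $H_0(y,\omega)$.

If $j\le J$, then ω tends to $\pm(1+u)$ or to $\pm(1+u)-\lim\zeta$. So $(\zeta,y,\omega)$ is free over $H_0$, and ζ stays free.

If $j=J+1$, then ω tends to $-\lim\zeta$. So $(u,y,\omega)$ is free over $H_0$. The new value of ζ is $\pm(1+u)$, which is therefore free over the new field. □

**Theorem 2.** For all $n,k\ge1$ and every fixed $\alpha>\frac12$,

$$Q(n,k)\ \ge\ 2^{\lfloor n/(160\sqrt k)\rfloor}.$$

Every bracketing search with $k$ registers needs this many calls on a standard instance with rational data.

**Proof:** We may assume the exponent is positive. Call it $L+1$. Since $D+2\le10\sqrt k$, the instance $\mathrm P_t$ fits into $n$ variables and $n$ rows. We must show that $N=2^{L+1}$ calls are needed.

Run the search on $\mathrm P_t$ for small $t$. After any fixed number of calls, the registers are semialgebraic functions of $t$, and the position of the returned piece is eventually constant. Label each piece other than $[\mu_N^-,\mu_N^+]$ by the index of its endpoint nearer to θ.

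When a piece with label $j$ is returned, open the records on its side up to $j$. Because the search is bracketing, the labels on each side never decrease. So the records of its finite endpoints are open, and the answer lies in $F(\text{open records})$. Also $E(b)\in F$. Thus applying $\Phi_i$ is a computing step.

The first call returns $[\mu_2^+,\mu_1^+]$, after which $J=2$. Suppose that $J\le i+1$ after $i\le N-2$ calls. By Proposition 5, the next query satisfies $|\mu-\theta|=\Omega(t^J)$. For small $t$ it lies outside $[\mu_{J+1}^-,\mu_{J+1}^+]$. The returned piece therefore has a label at most $J+1$. By induction, the first $N-1$ calls all miss the piece containing $\mu^*$.

Finally, fix ν. Consider the parameter vectors for which, for all small $t$, the instance is standard and the first $N-1$ calls miss. By quantifier elimination they form a semialgebraic set defined over $F_0$. It contains a point with coordinates algebraically independent over $F_0$, and hence a neighborhood of that point. Choose rational parameters there, and then a small rational $t$. □

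**Remark 3.** The walk takes exactly $N$ calls on the instances of Theorem 1, so it is optimal there.

**Remark 4.** Nor can the search output $\mu^*$ or the optimal solution $x^*$ after at most $N-2$ calls. Indeed $\mu^*=\theta+O(t^N)$, and $\mu^*=x_0/\Lambda-q^--t^{-2N-2}q^+$ evaluated at $x^*$. So Proposition 5 applies to both.

## 6. An Algorithm with Quadratically Many Registers

We now show that the threshold for $k$ in Theorem 2 is nearly sharp. The algorithm bisects a finite list of candidate breakpoints, a familiar device in parametric search [16].

Number the $2n$ linear constraints, including the sign constraints. On a bounded piece we have $c^Tx(\mu)=\mu$. If $T$ is its tight set, then $x(\mu)$ is the point of least norm satisfying this equation and the constraints of $T$ with equality.

Let $Z_0\subset\mathbb R^{n+1}$ be the affine hull of the graphs $\{(x(\mu),\mu)\}$ of the bounded pieces returned so far. Let $Z_i$ be the affine hull of those graphs on which constraint $i$ is tight. For a set $T$ of constraints, put

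$$Z_T=Z_0\cap\bigcap_{i\in T}Z_i .$$

If $Z_T$ projects onto the μ-axis, let $x_T(\mu)$ be the point of least norm with $(x,\mu)\in Z_T$. This is an affine function of μ. A *candidate* is a number at which two distinct functions $x_T$ agree. There are at most $16^n$ candidates.

The *gap* is the open interval between the nearest returned pieces on the two sides of $\mu^*$. It extends to $-\infty$ if no piece on the left has been returned. The side of a piece is found by comparing $z$ with $E(b)$.

**[Algorithm A]** Stop whenever a returned piece contains $\mu^*$.

Step 0: Call at $\tilde\mu$.

Step 1: Compute the spaces $Z_i$ and the candidates.

Step 2: While the gap contains candidates, call at their median.

Step 3: Call twice in succession at the right end of the current gap. Return to Step 1.

**Theorem 3.** On standard instances, Algorithm A is a bracketing search that makes $O(n^3)$ calls. It can be implemented with $(n+1)^2+1$ registers.

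**Proof:** (Number of calls) Step 2 makes at most $4n+1$ calls. Suppose Step 3 does not end the search. It then returns two adjacent bounded pieces. Their common endpoint lies in the gap left by Step 2, so it is not a candidate.

If the graph of a piece with tight set $T$ lies in $Z_T$, then $x=x_T$ on that piece. Indeed $x(\mu)$ belongs to the slice of $Z_T$ at μ and has least norm in a set containing that slice. If this held for both pieces, their common endpoint would be a candidate.

So one of them raises the dimension of some $Z_i$, $0\le i\le2n$. This happens at most $(2n+1)(n+2)$ times, giving $O(n^3)$ calls.

(Registers) The list of the first $i$ answers is a semialgebraic function of the $(n+1)^2$ entries of $A_1$, $B_1$, $c$ and $E(b)$. The possible lists thus form a semialgebraic set of dimension at most $(n+1)^2$. By cell decomposition [4], this set admits a semialgebraic injection into $\mathbb R^{(n+1)^2}$. Store the image of the list, and use one more register for the next query. □

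## 7. An Example

Consider Algorithm 2 of [12] on the instances $\mathrm P_t$. It uses two further auxiliary problems, $\mathrm P^R(\mu)$ and $\mathrm P^R$. Since $E(a)=0$, the first has solution $x(\mu)$ for every $R$. The second has value $\tilde\mu$ whenever it is feasible. Neither supplies new information.

The algorithm therefore calls at $\tilde\mu$ and at a very negative number. It then applies regula falsi between $\tilde\mu$ and the right end of its latest basis interval $I(B)$. By convexity, these iterates do not exceed $\mu^*$.

If each $I(B)$ is enlarged to the piece containing it, this is a bracketing search with $O(1)$ registers. The enlargement can only help, because the regula falsi point is a nondecreasing function of the left endpoint. By Theorem 2, Algorithm 2 solves $2^{\Omega(n)}$ subproblems in the worst case. The exponential count of bases behind its finiteness proof is thus sharp, up to the constant in the exponent.

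## 8. Conclusion

For bracketing semialgebraic searches on standard instances, we have shown that $Q(n,k)=2^{\Theta(n)}$ for every fixed $k$. A polynomial number of calls requires $\Omega(n^2/\log^2n)$ registers and is attained with $O(n^2)$. The lower bound holds for any fixed probability level above $\frac12$, with independent coefficients of equal variance.

The hard data contain powers $t^{2^L}$, so the result is consistent with bounds polynomial in bit length. It does not apply to algorithms that read the constraint matrix, such as those of [14] for linear programming, or to searches that are given the Lagrange multipliers. It also excludes searches that return to discarded pieces, which could use the subproblem solver as storage. Theorem 3 counts calls and not arithmetic operations. Whether the exponent $n/\sqrt k$ is sharp for intermediate $k$ remains open.

## Appendix. Proof of Proposition 1

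With $h=2^\ell$, let $\mathcal R_\ell(p,q)=(t^{-2h}q,\ t^{2h}p)$. This map sends $\rho(i)$ to $\rho(2h-i)$. By (3.3), the recursion (3.1) can also be written

$$(p_{\ell+1},q_{\ell+1})=\mathcal R_\ell(p_\ell,q_\ell)-\xi_\ell^0(t^{-h},-t^h).\tag{A-1}$$

Let $v_\ell$ be the node of height $\ell$ on the path to leaf $i$.

(i) Suppose $\Delta=0$. Step $\ell$ is then the identity if $\beta_\ell=0$, and is $\mathcal R_\ell$ if $\beta_\ell=1$. Hence $(p_\ell,q_\ell)=\lambda\rho(i_\ell)+\lambda'\rho(i'_\ell)$. The remaining variable must be

$$\xi_\ell^{\beta_\ell}=\lambda\,(t^{i_\ell-h}-t^{h-i_\ell})+\lambda'(t^{i'_\ell-h}-t^{h-i'_\ell})\ \ge0 .\tag{A-2}$$

For $\ell\ge1$ the odd number $i_\ell$ is at most $h-1$, so (A-2) is at least λ. The constraints force $Y_\ell^{1-\beta_\ell}=0$ and $Y_\ell^{\beta_\ell}=\lambda\hat y_{v_\ell}$. The latter is at most $\lambda\mathbf 1$, so these values are feasible, and $w=\lambda u$.

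A bit of the midpoint differs from the corresponding bit of an endpoint only when that endpoint is at the fold $h$. Its term in (A-2) then vanishes. For the odd endpoint this occurs only at $\ell=0$. So $s_i$ and $s_{i'}$ each depend only on their own index, and their entries are as stated.

(ii) Put $\varepsilon_\ell=\|Y_\ell-\lambda\hat y_{v_\ell}\|_\infty$, so $\varepsilon_L=0$. Write $\beta=\beta_\ell$. The first coordinate of $Y_{\ell-1}-\lambda\hat y_{v_{\ell-1}}$ is zero, and the others are

$$M_{\ell,\beta}(Y_\ell-\lambda\hat y_{v_\ell})+(M_{\ell,1-\beta}-M_{\ell,\beta})Y_\ell^{1-\beta}.$$

Both matrices in this expression have absolute row sums below $\frac18$. Therefore $\varepsilon_{\ell-1}\le\varepsilon_\ell+\xi_\ell^{1-\beta}/8$, and $|w-\lambda u|\le\varepsilon_0\le\Delta/8$.

(iii) Write $\psi(p,q)=Ap+Bq$ and $\{i,i'\}=\{f,f+1\}$. Solving for the coefficients gives

$$(1-t^2)At^{-f-1}=\psi(\rho(f+1))-t\psi(\rho(f)),\qquad (1-t^2)Bt^f=\psi(\rho(f))-t\psi(\rho(f+1)).$$

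So $At^{-f-1}$ and $Bt^f$ are at least $\frac34$. They are at most 2, since $A$ and $B$ are positive.

Take $h=2^L$. If $\beta_L=0$, then $h\ge f+1$, and $At^{-h}-Bt^h\ge\frac34-2t\ge\frac12$. By (3.1),

$$\psi(p_{L+1},q_{L+1})\ge\psi(p_L,q_L)+\xi_L^1/2 .$$

If $\beta_L=1$, then $h\le f$, and $Bt^h-At^{-h}\ge\frac12$. By (A-1),

$$\psi(p_{L+1},q_{L+1})\ge(\psi\circ\mathcal R_L)(p_L,q_L)+\xi_L^0/2 .$$

In either case, the form on the right takes the values $\psi(\rho(i))$ and $\psi(\rho(i'))$ at $\rho(i_L)$ and $\rho(i'_L)$. Repeat the argument for $\ell=L-1,\dots,0$. At the end $i_0=1$ and $i'_0=0$, and the definition of $(p_0,q_0)$ gives (iii). □
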